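# Do Not Route on the Path That Looks Shortest: Near-Linear Regret under Decoupled Probing

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Goeckel, Raghavendra and Towsley showed that a source which probes one path while routing on another can keep its regret bounded in time. Their source routes on the empirically shortest path. We ask whether that is the right choice, and show that it is not. Consider N independent links, paths of at most H hops, and a gap Δ between the best and second-best mean path weights. Under any probing schedule fixed in advance, routing on the empirically shortest path has worst-case regret Ω(NH/Δ). No penalty or perturbation chosen independently of the measurements repairs this. We give a rule that stitches the route together from subpaths selected on separate batches of probes. Its regret is O(N log N log(2H)/Δ) on every network, while every algorithm has worst-case regret Ω(N/Δ). For independent links, this reduces the N⁴ gap left by He et al. to O(log² N). We also determine, within a factor O(log H), the worst-case cost of a routing policy, which is logarithmic in the number of states needed to check the policy.**

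## I. Introduction

A source knows the topology of a network and must learn its shortest route from noisy link measurements. In each slot it probes one path and sends its data along a possibly different path. He et al. [1] introduced this decoupled routing model, with an algorithm, OSPR, whose regret is bounded in time. They proved an O(N⁴) upper bound and, for independent links, a lower bound that does not grow with N.

In this model the data route yields no information, so there seems to be no reason to use any route but the one that looks shortest. OSPR does so. However, the path that looks shortest has won a contest among exponentially many candidates. A region of the network with many near-ties can collect favorable noise at every hop, and so appear much better than it is. Penalizing such regions is no cure, because the optimal path may lie in one.

We therefore ask: *once probing is decoupled from routing, which path should the source route on?* The answer changes the regret by a factor nearly as large as the network.

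### A. Related Work

Decoupling was introduced for multi-armed bandits in [2]. With M arms, constant regret O(M/Δ) was obtained in [3], and later by a perturbed-leader rule [4]. In a network the number of paths M can be exponential in N. For coupled probing and routing, the regret is O(NH log T/Δ) [5]. With independent links its leading term improves to O(N log²H log T/Δ) [6], but the remaining terms of that bound carry further polynomial factors of H.

The closest results concern best-path identification. The sample complexity in [7] contains a factor log M, which is shown there to be necessary for some set systems. Katz-Samuels et al. [8] replace this union bound by a Gaussian width, at both fixed confidence and fixed budget. They also prove that the plain empirical optimizer must pay this width under a fixed design. On the single-chain network of Section III-A, these guarantees require order H³/Δ² link samples. We need O(H² log H/Δ²), with a fixed design. Ours is a fixed-budget guarantee: it finds the path and does not certify it.

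Several ingredients are borrowed. The selection bias above is the optimizer's curse [9], for which sample splitting is a standard remedy. Doubling path lengths with fresh randomness at each scale is used to isolate shortest paths in complexity theory [10]. Our tables of subpaths resemble hopsets [11], and our probing schedule is Wynn's greedy design [12]. The contribution is to show that the gap lets these ideas remove the union bound over paths on every network.

### B. Summary of Results

*Lower bound for the usual routing rules:* Under oblivious probing, every rule that minimizes empirical weight plus a measurement-independent score has worst-case regret Ω(NH/Δ).

*Near-linear regret:* Stitching achieves regret O(N log N log(2H)/Δ) without knowing Δ or the horizon. Cycles and multiple optimal paths are allowed. In the worst case, this is optimal up to the two logarithms.

*Extensions:* With S probes per slot, the regret after the first slot has a bound S times smaller. On an acyclic network, a routing policy with K states replaces log N by log(NK), and the factor log K is necessary. Limited correlation between links costs a proportionate factor.

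Section II gives the model, Section III the main results, and Sections IV and V the extensions. Section VI concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. Network Model

The network is a directed or undirected graph with N ≥ 2 links. Cycles and parallel links are allowed. Let 𝒫 be the set of all simple paths from the source s to the destination d, and let H be the largest number of links on one of them. We discard links and nodes on no such path, so there are at most N+1 nodes.

Link e has weight L_e(t) ∈ [0,1] in slot t, i.i.d. over time, with unknown mean l_e. Until Section V-B, different links are independent, as in the lower bounds of [1]. For a path q, write l(q) = Σ_{e∈q} l_e, and let l* be the minimum over 𝒫. Let Δ_min be the smallest positive value of l(p) − l* over p ∈ 𝒫, and put Δ = min(Δ_min, 1).

### B. Main Problem: Choosing the Route

In slot t the source selects a route p̂(t) ∈ 𝒫 from its earlier measurements. It also probes a path in 𝒫 and observes the weight of each link on it. Its regret is

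$$\mathcal R_T=\sum_{t=1}^T\big(l(\hat p(t))-l^*\big).$$

Given a collection of probes, l̂_e denotes the sample mean of link e, or 1/2 if e was not measured. We write l̂(q) = Σ_{e∈q} l̂_e. All implied constants are absolute.

## III. Single-Source Learning

### A. Additive Routing

We begin with the class of rules that fails.

**Definition 3.1.** Probing is *oblivious* if the probed paths do not depend on the measured values. Routing is *additive* if

$$\hat p(t)\in\arg\min_{p\in\mathcal P}\{\hat l(p)+\pi_t(p)\},$$

where l̂ uses all earlier probes and π_t: 𝒫 → ℝ does not depend on the measured values. Both the probes and π_t may be random.

The score π_t need not be a sum over links, and it may depend on the topology, the sample counts and Δ. The class contains OSPR, provided its choice among probing paths ignores measured values. It also contains pessimistic and optimistic rules with count-based confidence widths, perturbed-leader rules, and exponential weights on the sample means.

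A *chain* consists of H stages in series, each with two parallel links. Let G_{J,H} consist of J chains and one plain H-link path, all joining s to d and otherwise disjoint. It has N = (2J+1)H links.

**Theorem 3.2.** Let J, H ≥ 1 and 0 < Δ ≤ 1/4. For every algorithm with oblivious probing and additive routing, there are independent link weights on G_{J,H}, with Δ_min = Δ, such that

$$\mathbb E[\mathcal R_T]=\Omega(NH/\Delta)$$

for all sufficiently large T. For J = 1 this holds even if every link is measured in every slot.

The idea is as follows. After m probes, a chain of tied links appears shorter than it is by order H/√m. To avoid the chain, the rule must penalize most of its paths. It then misses the optimum when one of those paths really is best.

### B. Stitched Routing

*1) Algorithm and Regret Upper Bound:* We use a fixed *greedy schedule* of probes. Starting from counts m_e = 0, it repeatedly takes a path p ∈ 𝒫 maximizing Σ_{e∈p} 1/(1+m_e), and increments the counts along p.

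The routing rule maintains a *table* 𝒬 of simple paths between arbitrary nodes. Write 𝒬^k for the set of simple paths that are concatenations of at most k members of 𝒬.

---

**Algorithm 1: STITCH(n)**

**Require:** A budget of n probes.

**Ensure:** A path in 𝒫.

1. Set v = 12N/n and I = ⌈log₂H⌉ + 2.
2. For i = 1, …, I, collect *batch i* by probing the first ⌊n/(i(i+1))⌋ paths of the greedy schedule afresh. Let l̂_i and m_{i,e} be the estimates and counts from this batch alone. Put w_i(q) = Σ_{e∈q} 1/(1+m_{i,e}).
3. For each k = 1, …, H:
   - (a) Let 𝒬 be the set of one-link paths.
   - (b) For i = I, I−1, …, 3, perform *round i*. Call q ∈ 𝒬² *eligible* if w_i(q) ≤ 88v/k. For each ordered pair of nodes joined by an eligible path, select such a path minimizing l̂_i. Replace 𝒬 by all subpaths of the selected paths, together with the one-link paths.
   - (c) Let p_k minimize l̂₂ over 𝒬^{k+1} ∩ 𝒫. If this set is empty, take any fixed path in 𝒫.
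4. Return the path among p₁, …, p_H that minimizes l̂₁.

---

The batches use at most n probes. The online algorithm, *Stitched SPR* (SSPR), works in epochs j = 0, 1, … of 2^j slots. In epoch j it probes for STITCH(2^j) and routes on the output of the previous epoch. The first route is arbitrary.

**Theorem 3.3.** On every network, STITCH(n) returns a suboptimal path with probability at most

$$3(N+1)^{12}\exp\!\Big(-\frac{n\Delta^2}{2112\,N}\Big).\tag{1}$$

For every T, the regret of SSPR satisfies

$$\mathbb E[\mathcal R_T]=O\!\Big(\frac{N\log N\,\log(2H)}{\Delta}\Big).\tag{2}$$

We sketch the proof. Suppose an optimal path is a concatenation of table entries, and group its pieces in pairs. Each pair competes against polynomially many candidates on fresh samples, so the union bound costs only log N. If the winner is within Δ of the pair, substituting it preserves optimality *exactly*, by the definition of the gap. Errors therefore do not accumulate along the path or across rounds.

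Each round roughly halves the number of pieces, until they become too noisy to compare at resolution Δ. That happens at about k = N log N/(nΔ²) pieces, and joining these costs O(kΔ) per slot. Line 4 removes the need to know k.

*Remark:* Tables have fewer than (N+1)⁴ entries, so the route is computed in polynomial time. Line 3(c) is a Bellman–Ford computation limited to k+1 table entries, followed by the loop erasure in the proof of Lemma A.3. Each step of the greedy schedule is a longest-path problem. This takes linear time on a directed acyclic network and is NP-hard in general, but it depends only on the topology.

*2) Regret Lower Bound:* A standard change of measure shows that no algorithm does much better, even with adaptive probing.

**Theorem 3.4.** Let the network consist of J ≥ 2 disjoint H-link paths, and let 0 < Δ ≤ 1/4. For every algorithm there are independent link weights, with Δ_min = Δ, such that E[ℛ_T] ≥ N/(96Δ) for all sufficiently large T.

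*Remark:* On G_{1,H}, every additive rule has worst-case regret Ω(N²/Δ) even when it sees the whole network in each slot. SSPR sees one path per slot and has regret O(N log²N/Δ).

## IV. Accelerated Learning

Suppose S probes are sent per slot and return independent measurements. They may serve one source, or several source-destination pairs that coordinate their probes and share the results, as in [1]. We build the greedy schedule for the union of the pairs' path sets, and give epoch j a budget of S2^j probes. Each pair stitches its own route from the shared batches.

**Corollary 4.1.** Let N count all links in use. Each pair, with its own H and Δ, has

$$\mathbb E[\mathcal R_T]\le H+O\!\Big(\frac{N\log N\,\log(2H)}{S\Delta}\Big).$$

## V. Handling Practical Challenges

### A. Routing Restrictions

Endhost routing is motivated in [1] partly by restrictions on the allowed paths. Forbidding nodes or links simply gives another network. Other restrictions, such as waypoints or a limit on domain crossings, can make a stitched path illegal.

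A *K-state policy* is a deterministic automaton with K states that reads the links of a path in order, rejecting if a transition is undefined. Now 𝒫 is the set of accepted paths, for both probing and routing, and Δ is defined relative to this set.

**Theorem 5.1.**

(a) On a directed acyclic network with a K-state policy, SSPR applied to the product of the network and the automaton has regret O(N log(NK) log(2H)/Δ).

(b) Let 4 ≤ K ≤ e^{H/8} and 0 < Δ ≤ 1/4. On a single chain there is a K-state policy under which every algorithm has regret Ω(N log K/Δ), for some independent weights with Δ_min = Δ and all sufficiently large T.

For K ≥ N in this range, the bounds agree within O(log H). Part (b) also shows that Theorem 3.3 cannot extend to arbitrary path sets, where the regret can be Ω(N²/Δ). Thus forbidding paths can make learning much harder.

### B. Correlated Links

Call the weights *κ-dependent* if the links of each path in 𝒫 can be partitioned into at most κ classes, each consisting of mutually independent links. Bounded κ models local interference. Arbitrary correlation, as allowed in the upper bound of [1], is the case κ = H.

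**Corollary 5.2.** For κ-dependent weights, SSPR has regret O(κN log N log(2H)/Δ), without knowing κ. The worst-case regret of every algorithm is Ω(κN/Δ).

## VI. Conclusion

A source whose routes carry no duty to explore should still not route on the path that looks shortest. Selecting subpaths on separate batches gives regret nearly linear in the number of links, which no additive rule with oblivious probing can match. The factor O(log N log(2H)) between our upper and lower bounds remains open. We have not optimized the constants or evaluated the algorithm on traces.

## Appendix: Proofs

### A. Three Lemmas

**Lemma A.1 (schedule).** For any family 𝒫 of subsets of N links, let m_e(n) be the counts after n ≥ 0 steps of the greedy schedule. Then

$$g(n):=\max_{p\in\mathcal P}\sum_{e\in p}\frac1{1+m_e(n)}\le\frac{12N}{n+1}.$$

*Proof.* The function g is nonincreasing, and g(0) ≤ N. Put Φ(n) = Σ_e log₂(1+m_e(n)). Since log₂(1+x) ≥ x on [0,1], step r+1 increases Φ by at least g(r). Hence

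$$n\,g(2n)\le\Phi(2n)-\Phi(n)=\sum_e\log_2\!\Big(1+\frac{m_e(2n)-m_e(n)}{1+m_e(n)}\Big)\le N\log_2\!\Big(1+\frac{n\,g(n)}N\Big).$$

The last step uses concavity and the fact that each of the n new probes adds at most g(n) to the sum of the fractions.

Thus u(n) = n g(n)/N satisfies u(2n) ≤ 2 log₂(1+u(n)). Since u(1) ≤ 1 and 2 log₂7 < 6, we have u(2^j) ≤ 6 for all j. For 2^j ≤ n < 2^{j+1}, this gives g(n) ≤ 6N/2^j ≤ 12N/(n+1). ∎

In particular, in Algorithm 1,

$$w_i(p)\le i(i+1)\,v\qquad\text{for all }p\in\mathcal P.\tag{3}$$

**Lemma A.2 (selection).** Let 𝒞 be a fixed nonempty set of simple paths, each with w_i(q) ≤ θ. Let q̂ minimize l̂_i over 𝒞, and put X = l(q̂) − min_{q∈𝒞} l(q). Then:

(a) ‖X‖₂ := (E X²)^{1/2} ≤ θ + √(2θ(1+ln|𝒞|)).

(b) Pr{X ≥ z} ≤ |𝒞| exp(−z²/(2θ)) for 0 < z ≤ 1.

*Proof.* Let q* minimize l over 𝒞. Let Z_q be the contribution of the measured links to (l̂_i−l)(q*) − (l̂_i−l)(q). Hoeffding's lemma, with 1/m ≤ 2/(1+m) for m ≥ 1, gives

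$$\mathbb E\,e^{aZ_q}\le\exp\Big(\frac{a^2}8\sum_{e\in q\triangle q^*,\ m_{i,e}\ge1}\frac1{m_{i,e}}\Big)\le e^{a^2\theta/2}.\tag{4}$$

So Z = max_q Z_q, which is nonnegative, satisfies Pr{Z ≥ z} ≤ |𝒞| exp(−z²/(2θ)). Integrating gives E Z² ≤ 2θ(1+ln|𝒞|).

An unmeasured link contributes 1 to w_i and has estimation error at most 1/2. Therefore X ≤ Z + θ, which proves (a).

If θ < 1, no path in 𝒞 has an unmeasured link, so X ≤ Z and (b) follows. If θ ≥ 1, then either |𝒞| = 1 and X = 0, or the bound in (b) is at least 2e^{−1/2} > 1. ∎

Each candidate set in Algorithm 1 depends only on batches of higher index than the batch used to select from it. We may therefore apply Lemma A.2 conditionally on those batches.

Say that a round *succeeds* if every selected path has mean weight less than Δ above that of the best eligible path with the same endpoints.

**Lemma A.3 (stitching).** Fix k and put θ = 88v/k. Suppose that before round i some optimal path is a concatenation of b+1 table entries, and that the round succeeds. Then some optimal path is a concatenation of b′+1 entries of the new table, where

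$$b'\le \frac b2+\frac{2\,i(i+1)\,v}{\theta}.$$

*Proof.* Let p be the given path and 𝒬′ the new table. Every table is closed under taking subpaths, and so is the set of eligible paths.

*Cutting.* Lay the links of p consecutively along (0, w_i(p)], giving link e a half-open interval of length w_i(e). Mark each link whose interval contains a multiple of θ. By (3), at most i(i+1)v/θ links are marked.

Cut p at both ends of each marked link, and at the second, fourth, sixth, … of its b junctions. This makes at most b/2 + 2i(i+1)v/θ cuts. A piece that is a marked link belongs to 𝒬′. Any other piece has w_i < θ and at most one old junction in its interior, so it is eligible.

*Replacing.* We now have an optimal path whose pieces are each in 𝒬′ or eligible. Take a piece not in 𝒬′ and replace it by the selected path with the same endpoints. Because the round succeeds, the result is a walk from s to d of mean weight less than l* + Δ.

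While this walk visits some node twice, delete the portion between the two visits. The two visits cannot lie in one piece, since pieces are simple. Each piece is therefore kept, removed, or shortened to a subpath. Weights are nonnegative, so we end with a path in 𝒫 of mean weight less than l* + Δ. Since Δ ≤ Δ_min, this path is optimal.

Its pieces are again each in 𝒬′ or eligible. Their number has not increased, and fewer of them lie outside 𝒬′. Repeating the replacement proves the lemma. ∎

### B. Proof of Theorem 3.3

Put λ = 4 ln(N+1). A round selects at most N(N+1) paths, each with at most N(N+1)/2 subpaths, and there are at most 2N one-link paths. Thus |𝒬| + 1 ≤ e^λ, and |𝒬^r| ≤ e^{rλ} for every r.

*Step 1: the tables.* Let F_k be the event that some round for parameter k fails. There are at most e^λ rounds, each with at most e^{2λ} eligible paths over all node pairs. Lemma A.2(b) with θ = 88v/k gives

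$$\Pr\{F_k\}\le\exp\Big(3\lambda-\frac{k\Delta^2}{176\,v}\Big).\tag{5}$$

Initially an optimal path has at most H − 1 < 2^{I−2} junctions. Outside F_k, applying Lemma A.3 to the I − 2 rounds leaves an optimal path whose number of junctions is less than

$$1+\frac{2k}{88}\sum_{i\ge3}i(i+1)2^{3-i}=1+k,$$

because the sum equals 44. Hence, outside F_k, the set searched in line 3(c) contains an optimal path. For k = H it always does, since it equals 𝒫.

*Step 2: the error probability.* Let W be the mean weight of the output minus l*. Let X_k be the selection error in line 3(c), in the sense of Lemma A.2, with X_k = 0 if the set is empty. Let X₀ be the selection error in line 4. By Step 1,

$$W\le X_0+X_H\ \text{ always},\qquad W\le X_0+X_k\ \text{ outside }F_k.\tag{6}$$

By (3), Lemma A.2 applies to X_k with θ = 6v and at most e^{2kλ} candidates. It applies to X₀ with θ = 2v and at most H candidates.

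If F₁ does not occur and X₁ < Δ, then p₁ is optimal. If also X₀ < Δ, the output is optimal. Therefore

$$\Pr\{W>0\}\le\Pr\{F_1\}+e^{2\lambda-\Delta^2/(12v)}+He^{-\Delta^2/(4v)}\le3e^{3\lambda-\Delta^2/(176v)}.\tag{7}$$

This is (1).

*Step 3: the expected excess.* Define

$$y=\frac{704\,\lambda v}{\Delta^2}=\frac{\tau}{n},\qquad \tau=\frac{8448\,N\lambda}{\Delta^2}.$$

Then √(vλ) ≤ Δ√y, and v ≤ Δy because Δ ≤ 1. Lemma A.2(a) gives

$$\|X_0\|_2+\|X_k\|_2=O\big(v+\sqrt{vk\lambda}\big).$$

If v ≤ H, the first inequality in (6) yields ‖W‖₂ = O(√(vHλ)). If v > H, the same bound follows from W ≤ H. So for every y,

$$\mathbb E W\le\|W\|_2=O\big(\Delta\sqrt{yH}\big).\tag{8}$$

If 1 ≤ y ≤ H, take k = ⌈y⌉. By (5), Pr{F_k} ≤ e^{−λ} ≤ 1/H. Then (6), (8) and Cauchy–Schwarz give

$$\mathbb EW\le\mathbb EX_0+\mathbb EX_k+\|W\|_2\sqrt{\Pr\{F_k\}}=O(\Delta y).\tag{9}$$

If y < 1, then (7) gives Pr{W > 0} ≤ 3e^{−λ/y}. Using √H ≤ e^{λ/8} and λ ≥ 4, we get

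$$\mathbb EW\le\|W\|_2\sqrt{\Pr\{W>0\}}=O\big(\Delta e^{-1/y}\big).\tag{10}$$

*Step 4: summing over epochs.* The first slot costs at most H. The output of STITCH(n), for n = 2^j, is used for at most 2n = 2τ/y slots. By (8)–(10), its expected cost is O(Δτ) times

$$\sqrt{H/y}\quad(y>H),\qquad 1\quad(1\le y\le H),\qquad e^{-1/y}/y\quad(y<1).$$

The value of y halves from one epoch to the next. The first and third ranges therefore sum to O(1), and the second contains at most 1 + log₂H epochs. The total is O(Δτ log(2H)), which is (2). ∎

### C. Proof of Theorem 3.2

Let p₀ be the plain path, whose link weights will be deterministic. Each chain link has weight l_e ± 1/4 with equal probabilities. We use the following instances.

- *Instance 0.* All chain links have mean 1/2. Each link of p₀ has weight 1/2 − Δ/H.
- *Instance q,* for each path q through a chain. The links of q have mean 1/2, and all other chain links have mean 1/2 + Δ. Each link of p₀ has weight 1/2 + Δ/H.

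The unique optimal paths are p₀ and q respectively, and Δ_min = Δ in every instance.

Put m = H²/(2¹⁶Δ²) and T₀ = Jm/2. Fix a slot t with t − 1 < T₀, and condition on the algorithm's internal randomness. This fixes π_t and all sample counts, identically in all instances. At least half of the chains have been probed fewer than m times. Fix one such chain c.

Let ε₀ be the probability of a suboptimal route in slot t in instance 0. Let ε_c be the corresponding probability in instance q, averaged over the paths q of chain c. We claim that

$$\varepsilon_0+2\varepsilon_c\ge1/32.\tag{11}$$

Suppose first that both links of some stage of c are unmeasured. Two paths differing only in that stage then give instances with identically distributed observations. So ε_c ≥ 1/2, and (11) holds.

Now suppose every stage has a measured link. Let Z_e be the average noise observed on link e, with Z_e = 0 if e is unmeasured. These variables are independent and symmetric. In both instance 0 and instance q, we have l̂(q) = H/2 + Z(q). Call q *penalized* if π_t(q) − π_t(p₀) > Δ, and let β be the fraction of paths of c that are penalized.

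In instance q we have l̂(p₀) ≤ H/2 + Δ. A penalized q therefore loses to p₀ whenever Z(q) ≥ 0. By symmetry, ε_c ≥ β/2.

In instance 0, let q̃ take the link with smaller Z_e in each stage of c, breaking ties by fair coins. By symmetry and independence, q̃ is uniform over the paths of c, so it is penalized with probability β. Here l̂(p₀) ≥ H/2 − Δ, so p₀ loses to q̃ whenever q̃ is not penalized and Z(q̃) < −2Δ. Thus

$$\varepsilon_0\ge\Pr\{Z(\tilde q)<-2\Delta\}-\beta.$$

It remains to show that this probability is at least 1/32. Let A_h and B_h be the sum and the difference of the two variables Z_e in stage h. Then

$$Z(\tilde q)=\tfrac12\sum_hA_h-\tfrac12\sum_h|B_h|.$$

Each B_h is a weighted sum of independent signs, so E B_h⁴ ≤ 3(E B_h²)². Also E B_h² > 1/(16m). By the Paley–Zygmund inequality, with probability at least 3/16,

$$|B_h|>\frac1{8\sqrt m}=\frac{32\Delta}{H}.$$

The number of stages where this holds is at most H and has mean at least 3H/16. It is therefore at least H/8 with probability at least 1/16, and in that event ½Σ|B_h| > 2Δ.

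Negating all the noise preserves every |B_h| and negates ΣA_h. So, conditionally on that event, ΣA_h ≤ 0 with probability at least 1/2. This proves (11).

Average over all chains and over the internal randomness. We obtain ε₀ + 2ε̄ ≥ 1/64, where ε̄ is the error probability averaged over all instances q. Each error costs at least Δ. Summing over the first ⌈T₀⌉ slots, some instance has regret at least ΔT₀/192. This is Ω(NH/Δ), because JH ≥ N/3.

For J = 1, the only property of the probes we used is that the counts are fixed and below m. This remains true under full observation. ∎

### D. Proof of Theorem 3.4

Under a reference law P₀, all links are Bernoulli(1/2). Under P_c, the links of path c are changed to Bernoulli(1/2 − Δ/H). For 0 < ε ≤ 1/4, the Bernoulli divergence satisfies kl(1/2, 1/2−ε) = −½ ln(1−4ε²) ≤ 3ε².

Let n_c count the probes of path c before slot t. By the chain rule, the laws of the history satisfy D(P₀‖P_c) ≤ 3Δ² E₀[n_c]/H. We have Σ_c n_c = t − 1 and N = JH. By the Pinsker and Jensen inequalities,

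$$\frac1J\sum_cP_c\{\hat p(t)=c\}\le\frac1J+\sqrt{\frac{3\Delta^2(t-1)}{2N}}\le\frac34$$

whenever t − 1 ≤ N/(24Δ²). Each such slot costs at least Δ/4 on average over c, and summing proves the theorem. ∎

### E. Proofs of the Extensions

*Proof of Corollary 4.1.* Lemma A.1 applies to the union of the path sets, so (3) holds for every pair. Steps 1–3 of Appendix B are unchanged. In Step 4, the output for budget n is now used for at most 2n/S slots. ∎

*Proof of Theorem 5.1(a).* The product graph has a node for each pair (node, state) and a link for each defined transition. Merge the accepting copies of d into one sink, and delete everything on no source-to-sink path. The result is acyclic and has at most NK links. Its source-to-sink paths correspond bijectively to 𝒫.

Build the greedy schedule on the N real links, and give each product link the counts and estimates of its real link. Then (3) holds unchanged. Because the network is acyclic, no product path repeats a real link, so Lemma A.2 holds. Lemma A.3 holds in the product graph. Appendix B now applies with λ = 4 ln(NK+1). ∎

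*Proof of Theorem 5.1(b).* We use a family of well-separated paths, in the spirit of the set systems of [7]. Identify the paths of the chain with {0,1}^H. By Hoeffding's inequality, a Hamming ball of radius H/4 has at most 2^H e^{−H/8} points. Greedy selection therefore gives K words at pairwise distance greater than H/4.

Allow exactly these paths. An automaton with K states recognizes them by storing the first word consistent with the links read so far. Each link identifies its own stage.

For an allowed path q, let d_q be its distance to the nearest other allowed path. In instance q, its links are Bernoulli(1/2 − Δ/d_q) and all other links are Bernoulli(1/2). Then Δ_min = Δ.

Since kl(1/2−ε, 1/2) ≤ 4ε², each probe adds at most 64Δ²/H to the divergence from the all-Bernoulli(1/2) law. By Fano's inequality, the average probability of routing optimally in slot t is at most

$$\frac{64\Delta^2(t-1)/H+\ln2}{\ln K}.$$

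This is at most 3/4 when t − 1 ≤ H ln K/(256Δ²). Some instance therefore has regret at least H ln K/(1024Δ), and N = 2H. ∎

*Proof of Corollary 5.2.* Apply Hölder's inequality across the κ classes, as in [13]. For each probed path p and all real coefficients a_e,

$$\mathbb E\exp\Big(\sum_{e\in p}a_e(L_e-l_e)\Big)\le\exp\Big(\frac\kappa8\sum_{e\in p}a_e^2\Big).$$

Different slots are independent, so (4) and Lemma A.2 hold with κθ in place of θ. Lemmas A.1 and A.3 and the junction count are deterministic, and are unchanged. The probability and moment bounds of Appendix B therefore hold with κv in place of v, which multiplies τ by κ.

For the lower bound, apply Theorem 3.4 with N/κ links and gap Δ/κ. Replace each link by κ links in series that carry the same random weight. The observations are equivalent, while the gap and the regret are multiplied by κ. The regret is then at least κN/(96Δ). ∎
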